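# THE COST OF ADVERSARIAL OUTLIERS IN MULTIDIMENSIONAL ROOT FINDING

Claude

*Autonomous unpublished manuscript*

## Foreword

A system of $d$ equations $m(x)=0$ is to be solved from sequential observations of $m$. The field $m$ is $\kappa$-Lipschitz and satisfies $\langle m(x),x-\theta\rangle\ge\|x-\theta\|^2$ for a root $\theta$ in the unit ball. An adversary replaces a fraction $\rho<1/2$ of the observations, and the others are nearly exact.

For each fixed $d\ge5$ and all but finitely many $\rho$, we determine up to logarithmic factors how many observations are needed to reach a small error. The number is either polylogarithmic or $\kappa^k$. The integer $k\ge2$ is defined by a generalization of halfspace depth and is of order $\rho d$. If $r\ge2$ is an integer, $d\ge2r$ and $\rho$ is slightly below $1/r$, then $k=\lfloor d/r\rfloor$. The upper bound is attained by a deterministic scheme observing on a lattice. The lower bound also holds for randomized schemes.

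## Contents

1. Introduction and motivation
2. Depth of a polyhedron
3. Robust multidimensional scheme
4. Optimality

Appendices 1–3, References

## 1. INTRODUCTION AND MOTIVATION

We consider the system of equations

$$m(x)=0,\qquad m:\mathbb R^d\to\mathbb R^d, \qquad /1/$$

where $m$ is unknown. A *scheme* chooses points $x_1,\dots,x_n$ one after another, receives an observation $y_t$ of $m(x_t)$ after each choice, and finally gives an estimate $\hat\theta$ of the root. The classical scheme of Robbins and Monro (1951) is

$$x_{t+1}=x_t-\frac at\,y_t. \qquad /2/$$

Mukerjee (1981) proposed instead to observe on a lattice, near the root of an isotonic fit to all the data. Dupač (1987) passed to *quasi-isotonic* fields, for which $\langle m(x),x-\theta\rangle\ge0$ for some $\theta$ and all $x$. In optimization this is called the Minty condition.

Charamza (1989), motivated by the failure of /2/ under outliers, proved two convergence theorems for such schemes. One concerns robust fits and is one dimensional. The other is multidimensional and uses averages, so it is not robust. This leaves the question of what robustness costs in several dimensions. We study it for arbitrary outliers, as in the finite sample breakdown point of Donoho and Huber (1983).

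ASSUMPTIONS:

**A1** There is $\theta$ in the closed unit ball $B$ such that $\langle m(x),x-\theta\rangle\ge\|x-\theta\|^2$ for all $x\in\mathbb R^d$.

**A2** $\|m(x)-m(x')\|\le\kappa\|x-x'\|$ for all $x,x'$, where $\kappa\ge2$.

**A3** $\|y_t-m(x_t)\|\le\sigma$ for all but at most $\rho n$ indices $t\le n$. The remaining observations, the *outliers*, are arbitrary. Their times and values may depend on $m$, on the past and on $x_t$.

A1 and A2 imply $m(\theta)=0$. They are the usual conditions for rates of convergence of /2/, normalized so that $\kappa$ is the condition number. The scheme knows $\kappa$, $\rho$, $n$ and the required accuracy $\varepsilon$.

We shall define constants $\rho_0\le\rho_1\le\dots\le\rho_d$, depending only on $d$, and show that

$$\frac1{\lceil (d+1)/(k+1)\rceil}\le\rho_k\le\frac{k+1}{d+1}. \qquad /3/$$

Fix $d$ and $\rho<1/2$, let $\varepsilon$ be small, and let $\sigma\le\varepsilon/(100\kappa)$. Our main result is:

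- If $\rho_{k-1}<\rho<\rho_k$ with $k\ge2$, then $\kappa^k$ observations are necessary and sufficient, up to powers of $\log(\kappa/\varepsilon)$.
- If $\rho<\min(\rho_1,1/3)$, then $O(\log^2(\kappa/\varepsilon))$ observations suffice.

Thus tolerating a fraction $\rho$ of outliers costs as much as searching a whole lattice in a dimension of order $\rho d$. We count observations only, not computing time.

Without outliers, the ellipsoid method of Anagnostides et al. (2025) solves Lipschitz Minty problems with polylogarithmically many evaluations. Robust versions of /2/, such as that of Martin and Masreliez (1975), treat independent contamination. Tupitsa et al. (2023) allow adversarial answers under A1 and A2, but in a distributed model where most workers in each round are honest. The guarantees of Paes Leme, Podimata and Schneider (2022) concern convex functions and grow with the total corruption, so they do not give convergence under a fixed fraction of gross errors. For $d=1$ our problem is a form of search with lies (Rivest et al. 1980).

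Our lower bound is related to those for Brouwer fixed points (Hirsch, Papadimitriou and Vavasis 1989, Chen and Teng 2007, Chen and Deng 2008). Closest to it is the theorem of Gao et al. (2024) that three colours are hard to find in a $d$-dimensional Sperner colouring. Their exponent is of order $1/d$, and we need a different construction to obtain the exact one.

The constants $\rho_k$ are introduced in Chapter 2. Chapter 3 describes the scheme, and Chapter 4 gives the lower bound and the consequences.

## 2. DEPTH OF A POLYHEDRON

NOTATION:

1/ $P$ is a finite nonempty list of points of $\mathbb R^d$, with repetitions allowed. Its length is $|P|$ and its convex hull is $\operatorname{co}P$.

2/ A *polyhedron* is a nonempty finite union of closed simplices.

3/ $\Pi_X$ is the projection onto a closed convex set $X$, and $u^+=\max(u,0)$.

4/ Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$ and $\rho$. They may change from line to line.

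\- - -

If $\langle m(z),z-p\rangle\le0$, then by A1 a point $p\ne z$ is not the root. We want a set $Y$ on which every continuous field has a single value excluding many candidates. We therefore define the *depth* of a polyhedron $Y$ as

$$D(Y,P)=\min_v\ \max_{z\in Y}\ \frac{|\{p\in P:\ \langle v(z),z-p\rangle\le0\}|}{|P|},$$

where $v$ runs over all continuous maps $Y\to\mathbb R^d$. For $0\le k\le d$ put

$$\rho_k=\inf_P\ \max\{D(Y,P):\ Y\subset\operatorname{co}P\text{ a polyhedron},\ \dim Y\le k\}.$$

The depth of a point is its usual halfspace depth. Brouwer's theorem, applied to $z\mapsto\Pi_{\operatorname{co}P}(z-v(z))$, gives $D(\operatorname{co}P,P)=1$.

Call a triangulation $K$ of $\operatorname{co}P$ *adapted* if $\operatorname{co}T$ is a union of simplices of $K$ for every $T\subset P$. There is one whose size is bounded in terms of $d$ and $|P|$. To obtain it, write each $\operatorname{co}T$ as an intersection of halfspaces, cut $\operatorname{co}P$ by all their boundaries, and subdivide barycentrically. Let $K^k$ be the union of the simplices of $K$ of dimension at most $k$.

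**THEOREM 1:** The inequalities /3/ hold for $0\le k\le d$. If $K$ is adapted, then $K^k$ has the largest depth among the polyhedra of dimension at most $k$ in $\operatorname{co}P$. In particular, $D(K^k,P)\ge\rho_k$.

The proof is in Appendix 1.

REMARK 1: The two sides of /3/ coincide when $k+1$ divides $d+1$. The case $k=0$ is the centerpoint theorem of Rado (1946). The left side is always at least $(k+1)/(d+k+1)$, the value that Bukh, Matoušek and Nivasch (2010) conjectured for the halfspace depth of $k$-flats; see also Magazinov and Pór (2016). Theorem 1 is a nonlinear analogue and makes no assertion about flats.

## 3. ROBUST MULTIDIMENSIONAL SCHEME

Like the fits of Dupač and Charamza, our estimate minimizes a measure of disagreement between the data and a candidate root. We count the disagreements instead of adding their sizes, and we observe on a deep polyhedron.

We treat two cases:

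a/ $\rho<\min(\rho_k,1/2)$ for some $0\le k\le d$;

b/ $\rho<\min(\rho_1,1/3)$, and then we put $k=1$.

Choose $\beta$ strictly between $\rho$ and the minimum in question. Choose $\eta>0$ with $\rho+5\eta\le\beta\le\rho_k-\eta$. In case b/ require also $3+16\eta\le1/\beta$.

NOTATION: Let $0<\varepsilon\le1$ and $\delta=\varepsilon/(50\kappa)$. Let $L$ be the lattice $\frac{\delta}{4\kappa\sqrt d}\mathbb Z^d$, and let $\Theta=L\cap B$ be the set of candidates. To *observe at* $x$ means to take an observation $y$ at a point of $L$ nearest to $x$ and to record $(x,y)$. Any pair $(x,y)$, whether observed or not, is called a *reading*.

A reading $(x,y)$ *agrees* with a point $p$ if, for $\Delta=\|x-p\|$,

$$\|y\|\le\kappa\Delta+\delta\quad\text{and}\quad\langle y,x-p\rangle\ge\Delta^2-\delta\Delta. \qquad /4/$$

Two readings $(x,y)$ and $(x',y')$ *conflict* if $\|y-y'\|>\kappa\|x-x'\|+2\delta$.

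\- - -

The sets of points $p$ defined by /4/ are Boolean combinations of boundedly many polynomial inequalities of bounded degree. Their VC dimension is therefore bounded in terms of $d$ (Matoušek 2002, Section 10.3). By the theorem of Vapnik and Chervonenkis (1971), each probability $\nu$ on $\Theta$ has an *$\eta$-approximation* $P\subset\Theta$ with $|P|\le C$. This means that each of these sets contains a proportion of $P$ within $\eta$ of its $\nu$-measure.

**ALGORITHM 1**

1/ Put $S=\lceil2\eta^{-2}\log|\Theta|\rceil$, $n_0=\lfloor n/S\rfloor$, and $\ell(p)=0$ for all $p\in\Theta$. Perform steps 2–4, called a *stage*, $S$ times.

2/ Give each pair $(p,q)\in\Theta^2$ with $\|p-q\|>\varepsilon/2$ the weight $\exp(-\eta(\ell(p)+\ell(q))/2)$. Let $\nu$ be the first marginal of the normalized weights. Take an $\eta$-approximation $P$ of $\nu$ and an adapted triangulation $K$, both of size at most $C$. Put $Y=K^k$.

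3/ Call a reading *useful* if the candidates with which it does not agree have $\nu$-measure at least $\beta$. Make $n_0$ observations on $Y$, using Algorithm 2 in case a/ and Algorithm 3 in case b/. These algorithms set aside all useful readings and *cancel* some disjoint conflicting pairs among the others.

4/ For each $p$, take the number of cancelled pairs of this stage plus the number of its useful readings that do not agree with $p$. Divide by $n_0$ and add the result to $\ell(p)$.

5/ After the last stage, take $\hat\theta\in\operatorname{argmin}_{p\in\Theta}\ell(p)$.

\- - -

The weights are symmetric, and a set of diameter at most $\varepsilon/2$ contains at most one member of each weighted pair. Hence such a set has $\nu$-measure at most $1/2$.

Within a stage put $h(z)=(\operatorname{dist}(z,P)+\delta)/(100\kappa)$.

**LEMMA 1:** There is no continuous $v:Y\to\mathbb R^d$ with the following property. For every $z\in Y$, the vector $v(z)$ is a convex combination of the values $y$ of some readings $(x,y)$ which are not useful, do not conflict with one another, and satisfy $\|x-z\|\le h(z)$.

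PROOF: Suppose that $v$ exists. By Theorem 1 there are $z\in Y$ and $P'\subset P$ with $|P'|\ge\rho_k|P|$ and $\langle v(z),z-p\rangle\le0$ for all $p\in P'$. Let $(x,y)$ be one of the readings used at $z$, and write $h=h(z)$. Then $\|y-v(z)\|\le2\kappa h+2\delta$.

The reading is not useful and $\rho_k-\eta\ge\beta$, so it agrees with some $p\in P'$. With $\Delta=\|x-p\|$ we get

$$0\ge\langle v(z),z-p\rangle\ge\Delta^2-\delta\Delta-(\kappa\Delta+\delta)h-(2\kappa h+2\delta)(\Delta+h).$$

Also $100\kappa h\le\Delta+h+\delta$. If $\Delta\ge10\delta$, then $\kappa h\le\Delta/90$ and the right side exceeds $\Delta^2/2$, which is impossible. Hence $\Delta<10\delta$, and /4/ gives $\|y\|\le11\kappa\delta$.

By /4/, every $q$ agreeing with $(x,y)$ now satisfies $\|x-q\|\le\|y\|+\delta\le12\kappa\delta$. These points form a set of diameter less than $\varepsilon/2$, whose measure is at most $1/2$. So the reading is useful, a contradiction.

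\- - -

There is a set $V\subset Y$ with $|V|\le C\kappa^k\log(\kappa/\varepsilon)$ such that every $z\in Y$ is at distance less than $h(z)$ from $V$. Indeed, for each $p\in P$ and each $j\ge0$ with $2^j\delta\le3$, take a maximal $2^j\delta/(200\kappa)$-separated subset of $\{z\in Y:\|z-p\|\le2^{j+1}\delta\}$. Each of these subsets has at most $C\kappa^k$ points, and their union is the required set.

**ALGORITHM 2**

1/ Begin the stage with no stored readings.

2/ Observe at a point of $V$ where no reading is stored. If the new reading is useful, set it aside. Otherwise, if it conflicts with a stored reading, cancel the two. In the remaining case, store it. Repeat until the stage ends.

\- - -

Step 2 is always possible. If every point of $V$ had a stored reading, averaging their values with weights $(h(z)-\|x-z\|)^+$ would contradict Lemma 1.

Let $U$ be the number of useful readings in a stage and $Q$ the number of cancelled pairs. Then $n_0\le U+2Q+|V|$, and therefore

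$$n_0\le U+Q/\beta+n_1 \qquad /5/$$

with $n_1=C\kappa^k\log(\kappa/\varepsilon)$. In case b/ the set $Y$ is a graph. Algorithm 3, given in Appendix 2, then achieves /5/ with $n_1=C\log(\kappa/\varepsilon)$.

**THEOREM 2:** Let A1–A3 hold with $\sigma\le\varepsilon/(100\kappa)$, where $0<\varepsilon\le1$. Algorithm 1 gives $\|\hat\theta-\theta\|\le\varepsilon$ if either

a/ $\rho<\min(\rho_k,1/2)$ and $n\ge C\kappa^k\log^2(\kappa/\varepsilon)$, or

b/ $\rho<\min(\rho_1,1/3)$ and $n\ge C\log^2(\kappa/\varepsilon)$.

PROOF: Since $S\le C\log(\kappa/\varepsilon)$, we may assume $n_0\ge n_1/\eta\ge1/\eta$.

Round the coordinates of $\theta$ towards zero to obtain $p^*\in\Theta$ with $\|p^*-\theta\|\le\delta/(4\kappa)$. The field $m^*(x)=m(x+\theta-p^*)$ satisfies A1 and A2 with root $p^*$. An observed reading $(x,y)$ that is not an outlier satisfies

$$\|y-m^*(x)\|\le\sigma+\delta/4+\delta/4\le\delta .$$

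Such readings agree with $p^*$, and no two of them conflict. So each item counted for $p^*$ in step 4 contains an outlier, and these outliers are distinct. It follows that at the end

$$\ell(\hat\theta)\le\ell(p^*)\le\rho n/n_0\le(\rho+\eta)S. \qquad /6/$$

In one stage the increments of $\ell$ lie in $[0,1]$. By /5/, their mean under $\nu$ is at least $(Q+\beta U)/n_0\ge\beta-\eta$. Since $e^{-\eta u}\le1-\eta u+\eta^2$ on $[0,1]$, the stage multiplies the total weight by at most $\exp(-\eta(\beta-2\eta))$.

The initial total weight is at most $|\Theta|^2$. Hence every pair of candidates with $\|p-q\|>\varepsilon/2$ ends with

$$\frac{\ell(p)+\ell(q)}2\ge(\beta-2\eta)S-\frac{2\log|\Theta|}\eta\ge(\beta-3\eta)S>(\rho+\eta)S .$$

By /6/, $(\hat\theta,p^*)$ is not such a pair. Therefore $\|\hat\theta-\theta\|\le\varepsilon/2+\delta/(4\kappa)\le\varepsilon$.

\- - -

REMARK 2: Unbounded random errors can be included. Suppose each error exceeds $\sigma$ with conditional probability at most $\rho'$, and the adversary replaces at most $\rho''n$ further observations, where $\rho'+\rho''<\rho$. By the Azuma–Hoeffding inequality, A3 holds with probability at least $1-\exp(-2n(\rho-\rho'-\rho'')^2)$.

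## 4. OPTIMALITY

Algorithm 2 may visit the whole net $V$. With exact observations, a fixed point on a $k$-dimensional grid of side $N$ can be found in $O(N^{k-1})$ steps for $k\ge2$ (Chen and Deng 2008), so one might hope to save a power of $\kappa$. The next theorem shows that this is impossible.

**THEOREM 3:** Let $2\le k\le d$ and $\rho_{k-1}<\rho<1$. There is $c=c(d,\rho)>0$ with the following property. For every $\kappa\ge2$ and every scheme, possibly randomized, with

$$1\le n\le c\,\kappa^k/\log^{6k}\kappa$$

observations, there are a field satisfying A1 and A2 and a rule for outliers satisfying A3 with $\sigma=0$ such that

$$\Pr[\,\|\hat\theta-\theta\|\ge c\,]\ge c .$$

The field is fixed before the scheme makes its random choices. The proof is in Appendix 3.

Let $n^*$ be the least $n$ for which some scheme guarantees $E\|\hat\theta-\theta\|\le\varepsilon$ under A1–A3. In the corollaries we assume $0\le\sigma\le\varepsilon/(100\kappa)$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $d$ and $\rho$.

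**COROLLARY 1:** Let $\rho<1/2$ differ from $\rho_0,\dots,\rho_d$, and let $k$ be the least index with $\rho<\rho_k$. Then

$$\rho(d+1)-1<k\le\frac{\rho d}{1-\rho}.$$

If $k\ge2$, then

$$c\,\frac{\kappa^k}{\log^{6k}\kappa}\le n^*\le C\kappa^k\log^2\frac\kappa\varepsilon . \qquad /7/$$

If $k\le1$ and $d\ge5$, then $n^*\le C\log^2(\kappa/\varepsilon)$.

PROOF: By /3/ we have $\rho<(k+1)/(d+1)$ and, for $k\ge1$, also $\rho>k/(d+k)$. This gives the bounds on $k$. Theorems 2 and 3 give /7/. For $d\ge5$ we have $\rho_1\le1/3$, so the last assertion follows from Theorem 2b/.

\- - -

**COROLLARY 2:**

a/ Let $r\ge2$ be an integer, $d\ge2r$ and $k=\lfloor d/r\rfloor$. Then /7/ holds whenever $k/(d+1)<\rho<1/r$. In particular, for $d\ge4$ and $\rho$ slightly below $1/2$, the exponent is $\lfloor d/2\rfloor$.

b/ Let $d\ge5$ be odd. If $\rho<2/(d+1)$, then $n^*\le C\log^2(\kappa/\varepsilon)$. If $2/(d+1)<\rho<1/2$, then $n^*\ge c\kappa^2/\log^{12}\kappa$.

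PROOF: In a/ we have $r(k+1)\ge d+1$, so /3/ gives $\rho_{k-1}\le k/(d+1)$ and $\rho_k\ge1/r$. In b/ it gives $\rho_1=2/(d+1)\le1/3$. Now apply Theorems 2 and 3.

\- - -

REMARK 3: We have not determined $\rho_k$ when the two sides of /3/ differ, nor the order of $n^*$ when $\rho$ equals some $\rho_k$. For $2\le d\le4$ and $1/3\le\rho<\rho_1$ we have only the upper bound $C\kappa\log^2(\kappa/\varepsilon)$. We do not claim that the powers of the logarithms or the permitted size of $\sigma$ are optimal.

## APPENDIX 1

Fix an adapted triangulation $K$. For $x\in\operatorname{co}P$, let $\operatorname{car}(x)$ be the smallest simplex of $K$ containing $x$. Then

$$x\in\operatorname{co}T\ \Longrightarrow\ \operatorname{car}(x)\subset\operatorname{co}T\qquad(T\subset P). \qquad /L1/$$

The following lemma transfers a separating direction from a point $z$ to another point $x$. It is also used in Appendix 3.

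**LEMMA 2:** Let $Y\subset\operatorname{co}P$ be a polyhedron with $D(Y,P)=\beta<1$. There are Lipschitz maps $\pi:\mathbb R^d\times\operatorname{co}P\to\operatorname{co}P$ and $\alpha_p:\operatorname{co}P\to[0,1]$, $p\in P$, and lists $T(z)\subset P$ with $z\notin\operatorname{co}T(z)$, such that:

a/ for each $z\in Y$, we have $\alpha_p(z)=1$ for all but at most $\beta|P|$ points $p$;

b/ if $z\in\operatorname{co}P$ and $\alpha_p(z)>0$, then $T(z)\ne\emptyset$ and

$$\langle x-\pi(x,z),x-p\rangle\ge\operatorname{dist}(x,\operatorname{co}T(z))^2\quad\text{for all }x\in\mathbb R^d .$$

PROOF: Let $v$ attain the depth, and put $\varphi_p(z)=\langle v(z),z-p\rangle$. The $(1-\beta)|P|$-th largest of these numbers is continuous and positive on $Y$, so it is at least $3\gamma$ for some $\gamma>0$. Replace $v$ by a polynomial approximation. Then the $\varphi_p$ are Lipschitz on $\operatorname{co}P$, and the bound on $Y$ holds with $2\gamma$.

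Define

$$T_s(z)=\{p:\varphi_p(z)>s\},\qquad T(z)=T_0(z),\qquad\alpha_p=\min\{1,(\varphi_p/\gamma-1)^+\},$$

$$\pi(x,z)=\frac1\gamma\int_0^\gamma\Pi_{\operatorname{co}T_s(z)}(x)\,ds ,$$

where $\Pi_\emptyset(x)$ denotes a fixed point of $P$. Then $z\notin\operatorname{co}T(z)$, and a/ holds.

The map $\pi$ is 1-Lipschitz in $x$. It is Lipschitz in $z$, uniformly in $x$, because $T_s(z)\ne T_s(z')$ only for $s$ in a set of measure at most $\sum_p|\varphi_p(z)-\varphi_p(z')|$.

If $\alpha_p(z)>0$, then $p\in T_s(z)\subset T(z)$ for all $s\in[0,\gamma]$. Each projection $\Pi$ under the integral therefore satisfies

$$\langle x-\Pi x,x-p\rangle\ge\|x-\Pi x\|^2\ge\operatorname{dist}(x,\operatorname{co}T(z))^2 .$$

This proves b/.

\- - -

Together with /L1/, the lemma shows that

$$z\in\operatorname{car}(x),\ \ \alpha_p(z)>0\ \Longrightarrow\ \langle x-\pi(x,z),x-p\rangle>0. \qquad /L2/$$

PROOF OF THEOREM 1: Let $Y\subset\operatorname{co}P$ be a polyhedron of dimension at most $k$. Triangulate it so that each of its simplices lies in a simplex of $K$. Send each vertex $a$ to a vertex of $\operatorname{car}(a)$ and extend affinely. This gives a continuous map $\phi:Y\to K^k$ with $\phi(x)\in\operatorname{car}(x)$.

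If $D(K^k,P)<1$, apply Lemma 2 to $K^k$. By /L2/, the field $x-\pi(x,\phi(x))$ shows that $D(Y,P)\le D(K^k,P)$. If $D(K^k,P)=1$, this inequality is trivial. So $K^k$ has the largest depth.

For the upper bound in /3/, let $P=(p_0,\dots,p_d)$ be the vertices of a regular simplex with edge length $\sqrt2$, centred at the origin. The simplex with its faces is an adapted triangulation. If $z$ has barycentric coordinates $z_i$, then $\langle z,z-p_j\rangle=\sum_iz_i^2-z_j$, which is positive when $z_j=0$. So the field $v(z)=z$ shows that $D(K^k,P)\le(k+1)/(d+1)$.

For the lower bound, let $P$ be arbitrary and put $r=\lceil(d+1)/(k+1)\rceil$. We use a decomposition familiar from dimension theory. Let $K'$ be the barycentric subdivision of $K$, and let $Y=(K')^k$. Colour each vertex of $K'$ by the dimension of the simplex whose barycentre it is. Split the $d+1$ colours into $r$ groups of at most $k+1$.

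The vertices of any simplex of $K'$ have distinct colours. Collecting barycentric coordinates by groups, we can therefore write

$$x=\sum_{i=1}^rt_i(x)z_i(x),\qquad z_i(x)\in Y\cap\operatorname{car}(x).$$

Here the $t_i\ge0$ are continuous with sum 1, and $z_i$ is defined and continuous where $t_i>0$.

Suppose $D(Y,P)<1/r$, and apply Lemma 2 to $Y$. The map $f(x)=\sum_it_i(x)\pi(x,z_i(x))$ sends $\operatorname{co}P$ continuously into itself, so it has a fixed point $x$. Each $z_i(x)$ has fewer than $|P|/r$ exceptional points in Lemma 2a/. Hence some $p$ satisfies $\alpha_p(z_i(x))=1$ for all $i$ with $t_i(x)>0$. By /L2/, $\langle x-f(x),x-p\rangle>0$, which contradicts $f(x)=x$.

\- - -

## APPENDIX 2

Here we establish /5/ in case b/. The method combines the weighted bisection of Horstein (1963) with cancellation of pairs.

The graph $Y$ has at most $C$ nodes and edges, and each edge has length at most 2. Put

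$$H=\lceil1/\eta\rceil,\qquad N=\lceil400H\kappa/\delta\rceil,\qquad M=\lceil\eta^{-2}\log N\rceil .$$

Divide each edge into $N$ equal parts by points $x^0,\dots,x^N$. Part $j$ lies between $x^{j-1}$ and $x^j$. A reading at $x^i$ is said to have *index* $i$. Whenever an observed reading is useful, it is set aside and the observation is repeated. All readings mentioned below are not useful.

Suppose that one reading has been selected at each node. A *chain* on an edge is a finite sequence of readings, observed or not, such that:

- it starts with the selected reading at $x^0$;
- at each step the index increases by one of the numbers $0,\dots,H$;
- consecutive readings do not conflict.

Call a reading on the edge *left* if it ends some chain, and *right* otherwise. A left reading of index $i$ then conflicts with every right reading of index in $[i,i+H]$.

On some edge the selected reading at $x^N$ is right. Otherwise, take on each edge a chain ending with that reading. Move the positions of its inner members by less than $\delta/(200\kappa)$ so that all positions become strictly increasing, and interpolate the values linearly. Since $H$ parts have total length at most $\delta/(200\kappa)$, the resulting field on $Y$ contradicts Lemma 1.

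**ALGORITHM 3** (begun with no stored readings and interrupted when the stage ends)

1/ While some node has fewer than $M$ stored readings, observe there. If the new reading conflicts with one stored at that node, cancel the two. Otherwise store it.

2/ Select a stored reading at each node. Choose an edge on which the selected reading at $x^N$ is right.

3/ Among the readings stored on this edge, including its ends, let $a$ be the largest index of a left one and $b$ the smallest index of a right one. Give part $j$ the weight $(1-\eta)^{e_j}$, where $e_j$ counts the stored left readings of index $\ge j$ and the stored right readings of index $<j$. Let $W$ be the total weight. Choose $i_0$ such that the parts on either side of $x^{i_0}$ weigh at least $(1/2-\eta)W$. Observe at $x^i$, where $i$ is the point of $[a,b]$ nearest to $i_0$.

4/ If the new reading is left and $b-i\le H$, cancel it with a stored right reading of index $b$. If it is right and $i-a\le H$, cancel it with a stored left reading of index $a$. Otherwise store it.

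5/ If readings of both kinds remain stored on the edge, go to step 3. Otherwise discard those at its inner points and go to step 1.

\- - -

Readings stored at one node do not conflict. So after step 2, all $M$ readings at $x^0$ are left and all $M$ readings at $x^N$ are right. Step 4 preserves the inequality $b-a>H$. The parts between $x^a$ and $x^b$ have weight 1, so $W>1/\eta$. As no weight exceeds 1, the index $i_0$ exists, and $0<i_0<N$.

If step 4 stores a left reading, then $i_0\le i<b$. If it stores a right reading, then $a<i\le i_0$. In both cases the reading is at an inner point, and $W$ is multiplied by at most $1-\eta(1/2-\eta)$. Cancelling a reading stored at an inner point multiplies $W$ by at most $1/(1-\eta)$. Cancelling one stored at a node leaves $W$ unchanged.

Consider one run of steps 2–5. Let it store $A$ readings, and let it cancel $Q_1$ readings stored at inner points and $Q_2$ stored at nodes. Since $W$ starts at $N$ and stays above 1,

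$$A\,\eta(1/2-\eta)\le\log N+Q_1\eta/(1-\eta),$$

and therefore $A\le(2+16\eta)Q_1+4\eta M$.

Every completed run has $Q_2\ge M$. So the totals over the stage, denoted by the same letters, satisfy

$$A\le(2+16\eta)Q_1+4\eta Q_2+4\eta M .$$

Let $Q_0$ pairs be cancelled in step 1. That step uses at most $2Q_0+Q_2+CM$ readings, and step 3 uses $A+Q_1+Q_2$. With $Q=Q_0+Q_1+Q_2$ we obtain

$$n_0\le U+(3+16\eta)Q+CM\le U+Q/\beta+C\log(\kappa/\varepsilon).$$

This is /5/.

## APPENDIX 3

We first construct a random Lipschitz rounding of probability vectors. At adaptively chosen points, it usually has at most $k$ nonzero coordinates.

**LEMMA 3:** Let $A$ be a finite set with $|A|>k\ge2$, and let $\Sigma$ be the simplex of probability vectors on $A$. Let $\eta>0$, $n\ge1$ and $J=\lceil\log_2(n+1)\rceil$. There are a filtration $(\mathcal F_t)$ and $\mathcal F_t$-measurable random maps $\lambda_t:\Sigma\to\Sigma$, $0\le t\le n$, such that:

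a/ $\lambda_n(b)_a>0$ implies $b_a\ge1/(2|A|)$;

b/ with probability at least $3/4$, the map $\lambda_n$ is Lipschitz with constant $Cn^{1/k}J^6$;

c/ if $1\le t\le n$ and $b$ is $\mathcal F_{t-1}$-measurable, then with probability at least $1-\eta$ the vectors $\lambda_t(b)$ and $\lambda_n(b)$ are equal and have at most $k$ nonzero coordinates.

In this lemma and its proof, $C$ depends only on $|A|$, $k$ and $\eta$.

PROOF: Keeping the nearly maximal coordinates of a vector leaves more than $k$ of them only near a set of codimension $k$. We move this set along a random path. Roughly speaking, each point then keeps the value it received when the set last passed nearby.

We use the maximum norm on $\mathbb R^A$. Let $G(w)$ be the largest coordinate of $w$ minus the $(k+1)$-th largest. The function $G$ is 2-Lipschitz. If $\xi$ is uniform on $[-s,s]^A$, a union bound over sets of $k+1$ coordinates gives

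$$\Pr[G(w+\xi)\le u]\le C(u/s)^k\quad\text{for all }w\text{ and }u>0. \qquad /L3/$$

*Step 1: the random path.* Let $R\ge1$, to be chosen in Step 2. Put $s_j=R2^{j/k}$ and $\omega=(1-2^{-1/k})^{-1}$, so that $\sum_{i\le j}s_i\le\omega s_j$.

A *block of height* $j$ is a set $\{i2^j,\dots,(i+1)2^j-1\}\subset\{0,\dots,2^J-1\}$. Attach independent vectors $\xi_I$ to the blocks, with $\xi_I$ uniform on $[-s_j,s_j]^A$ when $I$ has height $j$. Let $\mathcal F_t$ be generated by the $\xi_I$ with $\min I\le t$.

For integer $t$, let $\xi_j(t)$ be the vector of the block of height $j$ containing $t$. Extend $\xi_j$ to real times by linear interpolation. Put $\Gamma_j(\tau)=\sum_{i=j}^J\xi_i(\tau)$, with $\Gamma_{J+1}=0$.

An interval $[t,t+1]$ has *level* $j$ if it joins the two halves of a block of height $j+1$. On such an interval the $\xi_i$ with $i>j$ are constant, and $\Gamma_0$ moves by at most $2\omega s_j$.

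*Step 2: the path is unlikely to meet a point chosen from its past.* We claim that for $t\ge1$ and $\mathcal F_{t-1}$-measurable $w$,

$$\Pr[\,G(w+\Gamma_0(\tau))<2\text{ for some }\tau\in[t,n]\,]\le CJ/R. \qquad /L4/$$

Condition on $\mathcal F_{t-1}$ and partition $\{t,\dots,2^J-1\}$ into at most $J$ blocks. Let $I$ be one of them, of height $h$. On $[\min I,\max I]$, the path $\Gamma_0-\xi_I$ is independent of $\xi_I$. Since $k\ge2$, its length is at most $\sum_{j<h}2^{h-j}\omega s_j\le CR2^h$. Cover it by $CR2^h$ balls of radius $1/2$, and apply /L3/ with $u=3$ at their centres. The block contributes at most $CR2^hs_h^{-k}\le C/R$ to the probability.

There remain fewer than $J$ intervals $[t',t'+1]$ joining these blocks. Let one of them have level $j$. It suffices to test whether $G\le3$ at the times $t'+\vartheta$, where $\vartheta=i/\lceil2\omega s_j\rceil\in[0,1]$ with $i$ an integer. At such a time, $\Gamma_0$ contains the summands $(1-\vartheta)\xi_0(t')$ and $\vartheta\xi_j(t'+1)$. Each is independent of $\mathcal F_{t-1}$ and of all the other summands. The larger of their scales is

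$$\max((1-\vartheta)R,\vartheta s_j)\ge(R+i)/C .$$

By /L3/, the interval contributes at most $C\sum_{i\ge0}(R+i)^{-k}\le C/R$. This proves /L4/.

Fix $R=CJ$ so that the right side of /L4/ is at most $\eta$. Put $N=\lceil2|A|(2\omega s_J+1)\rceil$, and note that $N\le CJn^{1/k}$. From now on $w\in[0,N]^A$.

*Step 3: a moving rounding.* Let $\chi$ equal 1 on $[0,2\omega+1]$, equal 0 on $[2\omega+2,\infty)$, and be linear in between. Define

$$g(w,\tau)=w+\sum_{j=0}^J\chi\!\left(\frac{G(w+\Gamma_{j+1}(\tau))}{s_j}\right)\xi_j(\tau),$$

$$F_a(w,\tau)=\Big(g_a(w,\tau)-\max_{a'}g_{a'}(w,\tau)+1\Big)^+ .$$

The vector $F$ lies in $[0,1]^A$, has a coordinate equal to 1, and is $CJ$-Lipschitz in $w$. Moreover,

$$G(w+\Gamma_0(\tau))\ge1\ \Longrightarrow\ F(w,\tau)\text{ has at most }k\text{ nonzero coordinates}. \qquad /L5/$$

To prove this, it suffices to show $G(g)\ge1$. If all the factors $\chi$ equal 1, then $g=w+\Gamma_0$. Otherwise let $j$ be the largest index whose factor is less than 1. Then $G(w+\Gamma_{j+1})>(2\omega+1)s_j$ and $\|g-w-\Gamma_{j+1}\|\le\omega s_j$, so $G(g)\ge s_j\ge1$.

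*Step 4: the rounding changes rarely at each point.* For a block $I$, put $\Gamma_I=\sum_{I'\supseteq I}\xi_{I'}$. Let $I$ have height $j+1$, and suppose $G(w+\Gamma_I)>(4\omega+2)s_j$. On the interval joining the halves of $I$, the factors $\chi$ of index at most $j$ vanish and the other terms of $g$ are constant. So $F(w,\cdot)$ is constant there.

For an integer vector $w'$, call a block $I$ of height $h$ *active* if $G(w'+\Gamma_I)\le(4\omega+4)s_h$. Let $w'$ be nearest to $w$. Then the number of unit intervals on which $F(w,\cdot)$ changes is at most the number of blocks active for $w'$.

Fix $w'$ and reveal the vectors $\xi_I$ in depth-first order, each block before its subblocks. Whether a block is active becomes known when it is revealed. At any moment, the unrevealed blocks are the subblocks of at most $J+1$ disjoint blocks. Let $I$ be one of these, of height $h$. It has $2^{h-h'}$ subblocks of height $h'$. By /L3/ applied to $\xi_I$, each is active with conditional probability at most $C(s_{h'}/s_h)^k=C2^{h'-h}$.

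Thus the conditional expected number of active blocks still to come is always at most $CJ^2$. By Markov's inequality there is an integer $\mu\le CJ^2$ such that, after any stopping time, another $\mu$ active blocks appear with conditional probability at most $1/2$. Iterating as in Khasminskii's lemma, we find that there are $i\mu$ or more active blocks with probability at most $2^{-i}$.

There are at most $2^{CJ}$ integer vectors in $[0,N]^A$. So on an event $\mathcal E$ of probability at least $3/4$, each of them has at most $CJ^3$ active blocks.

On one unit interval, $g(w,\cdot)$ is piecewise quadratic with at most $CJ$ pieces. Hence, on $\mathcal E$, every $F_a(w,\cdot)$ has at most $CJ^4$ intervals of monotonicity.

Let $\Lambda(w,\tau)$ be the sum over $a$ of the total variations of $F_a(w,\cdot)$ on $[0,\tau]$. It is continuous and nondecreasing in $\tau$. On $\mathcal E$, each variation is a maximum over partitions with at most $CJ^4$ points. Therefore

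$$\Lambda\le CJ^4\quad\text{and}\quad|\Lambda(w,\tau)-\Lambda(w',\tau)|\le CJ^5\|w-w'\| \qquad /L6/$$

on $\mathcal E$, for all $w,w'\in[0,N]^A$ and all $\tau$.

*Step 5: the maps $\lambda_t$.* Put

$$\psi(w,\tau)=\min\{1,(2-G(w+\Gamma_0(\tau)))^+\},\qquad u_t(w)=\max_{0\le\tau\le t}\psi(w,\tau)\Lambda(w,\tau).$$

Let $\tau_t(w)$ be the largest $\tau\le t$ with $\Lambda(w,\tau)=u_t(w)$. For $b\in\Sigma$ and $w=Nb$, let $\lambda_t(b)$ be $F(w,\tau_t(w))$ divided by the sum of its coordinates. This map is $\mathcal F_t$-measurable.

We have $\|g-w\|\le\omega s_J$. So $F_a>0$ implies $w_a\ge N/|A|-2\omega s_J-1\ge N/(2|A|)$. This proves a/.

On $\mathcal E$, the function $u_n$ is $CJ^5$-Lipschitz by /L6/. For $\tau=\tau_n(w)$ and $\tau'=\tau_n(w')$ we have

$$\|F(w,\tau)-F(w,\tau')\|\le|\Lambda(w,\tau)-\Lambda(w,\tau')|\le|u_n(w)-u_n(w')|+|\Lambda(w',\tau')-\Lambda(w,\tau')| .$$

The right side is at most $CJ^5\|w-w'\|$. Also $\|F(w,\tau')-F(w',\tau')\|\le CJ\|w-w'\|$. The normalizing sum is at least 1 and $N\le CJn^{1/k}$, so b/ follows.

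Finally, suppose $G(w+\Gamma_0(\tau))\ge2$ for all $\tau\in[t,n]$. By /L4/ this has probability at least $1-\eta$. Then $u_t(w)=u_n(w)$. Since $F(w,\cdot)$ is constant wherever $\Lambda(w,\cdot)$ is, we get $\lambda_t(b)=\lambda_n(b)$.

If $\tau_t(w)=t$, then /L5/ applies at time $\tau_t(w)$. Otherwise, every $\tau\in(\tau_t(w),t]$ has $\Lambda(w,\tau)>u_t(w)$. This forces $\psi(w,\tau)<1$, that is, $G(w+\Gamma_0(\tau))>1$. By continuity, /L5/ again applies at time $\tau_t(w)$. This proves c/.

\- - -

PROOF OF THEOREM 3: Since $\rho>\rho_{k-1}$, there are $P$ and an adapted triangulation $K$ with $\beta=D(K^{k-1},P)<\rho$. By scaling we may assume $P\subset\frac12B$. These objects depend only on $d$ and $\rho$. Apply Lemma 2 to $K^{k-1}$.

Let $A$ be the vertex set of $K$. Since $D(\operatorname{co}P,P)=1$, we have $K^{k-1}\ne\operatorname{co}P$, and so $|A|>k$. Apply Lemma 3 with $\eta=(\rho-\beta)/4$.

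Let $b(x)\in\Sigma$ be the barycentric coordinates of $\Pi_{\operatorname{co}P}(x)$ in $K$. The map $b$ is Lipschitz on $\mathbb R^d$. Put

$$z_t(x)=\sum_{a\in A}\lambda_t(b(x))_a\,a .$$

We first show that, for some constant $c_1\in(0,1]$,

$$\emptyset\ne T\subset P,\ \ z_n(x)\notin\operatorname{co}T\ \Longrightarrow\ \operatorname{dist}(x,\operatorname{co}T)\ge c_1(1+\|x\|). \qquad /L7/$$

Let $x'\in\operatorname{co}T$. By /L1/, $z_n(x)\notin\operatorname{car}(x')$. So some vertex $a$ has $\lambda_n(b(x))_a>0$ and $b_a(x')=0$. Lemma 3a/ gives $b_a(x)\ge1/(2|A|)$, whence $\|x-x'\|\ge c$. Together with $\|x-x'\|\ge\|x\|-1/2$, this yields /L7/.

*The fields.* Put $c_2=c_1^2/2$ and fix a unit vector $e$. For $p\in P$ and $\theta=p\pm c_2e\in B$, define

$$m(x)=\frac1{c_2}\Big[x-\alpha_p(z)\,\pi(x,z)-(1-\alpha_p(z))\,\theta\Big],\qquad z=z_n(x). \qquad /L8/$$

If $\alpha_p(z)>0$, then Lemma 2b/ and /L7/ give

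$$\langle x-\pi(x,z),x-\theta\rangle\ge c_1^2(1+\|x\|)^2-c_2(1+\|x\|)\ge c_2\|x-\theta\|^2 .$$

The bracket in /L8/ is a convex combination of $x-\pi(x,z)$ and $x-\theta$, so A1 holds.

The maps $\pi$ and $\alpha_p$ are bounded and Lipschitz. Hence, on the event of Lemma 3b/, $m$ is Lipschitz with constant $Cn^{1/k}J^6$. This is at most $\kappa$ if the constant $c$ in the theorem is small enough, so A2 holds on that event.

*The answers.* Fix the random choices of the scheme, and run it against the answers

$$\tilde y_t=\frac1{c_2}\big[x_t-\pi(x_t,z_t(x_t))\big].$$

They depend neither on $p$ nor on the sign in $\theta$. In this run, $x_t$ is $\mathcal F_{t-1}$-measurable. Call $t$ *bad* if the conclusion of Lemma 3c/ fails for $b(x_t)$. The expected number of bad times is at most $\eta n$. By Markov's inequality, with probability at least $1/2$ the event of Lemma 3b/ occurs and at most $(\rho-\beta)n$ times are bad.

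If $t$ is not bad, then $z_t(x_t)=z_n(x_t)$. By Lemma 3a/ and c/, this point is a convex combination of at most $k$ vertices of one simplex of $K$, so it lies in $K^{k-1}$. Lemma 2a/ shows that, for all but $\beta|P|$ points $p$, we have $\tilde y_t=m(x_t)$ for both signs.

Now average over $p$. With probability at least $1/2$, A2 holds and there is a point $p$ such that, for both signs, at most $\beta n+(\rho-\beta)n=\rho n$ of the answers $\tilde y_t$ are outliers.

*The experiment.* Before the scheme starts, draw the maps of Lemma 3, a uniform $p\in P$ and a uniform sign, all independently. Use the field /L8/ on the event of Lemma 3b/, and the field $x-\theta$ otherwise. Answer $\tilde y_t$ as long as this keeps the number of outliers at most $\rho n$, and answer $m(x_t)$ from then on. Then A1–A3 always hold with $\sigma=0$.

With probability at least $1/(2|P|)$, the scheme would receive $\tilde y_1,\dots,\tilde y_n$ for both signs. On this event its output does not depend on the sign. The two possible roots are $2c_2$ apart, so

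$$\Pr[\,\|\hat\theta-\theta\|\ge c_2\,]\ge\frac1{4|P|}.$$

This holds for all values of the random choices of the scheme. By Fubini's theorem, some fixed maps, point $p$ and sign give the same bound with respect to those choices alone. They determine the required field and rule for outliers.

\- - -

The exponential weights in Algorithm 1 are those of Littlestone and Warmuth (1994). Measuring progress on pairs of distant hypotheses is an idea used by Dasgupta (2005). The cancellation of conflicting readings follows the majority vote algorithm of Boyer and Moore (1991).
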